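\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bbR{\mathbb{R}}
\def\bbS{\mathbb{S}}
\def\cB{\mathcal{B}}
\def\cH{\mathcal{H}}
\def\cP{\mathcal{P}}
\def\cW{\mathcal{W}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\eps{\varepsilon}
\def\rd{\mathrm{d}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}

\title{Ordinal Unfolding in an Unknown Geometry:\\ Finitely Many Rankings Determine a Riemannian Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinal embeddings are increasingly sought in curved spaces, yet the appropriate space is seldom known. The available uniqueness theory either fixes the space in advance or uses comparisons made from a dense set of viewpoints. We ask whether a finite panel can reveal the space itself: If objects fill an unknown Riemannian manifold of dimension $d\ge2$, and finitely many individuals at unknown locations rank them by distance, do the rankings determine the manifold, the individuals and the objects, up to scale? We prove that they do, on every complete manifold and for almost every panel of $d(d+1)/2+1$ individuals. When the objects only fill a connected open region, the same panel determines the geometry of that region, provided that the region contains one of the individuals or that the manifold is analytic. For such regions the number $d(d+1)/2+1$ is optimal on every manifold. We deduce a large-sample consistency theorem, as well as the uniqueness of ordinal internal unfolding on the sphere for arbitrary open sets of individuals and objects.
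\end{abstract}

\section{Introduction}
\label{sec:intro}

Ordinal multidimensional scaling (MDS) represents items as points in space using only comparisons between their dissimilarities. In the variant known as internal unfolding, which goes back to Coombs \cite{coombs}, each of several individuals ranks a common collection of objects. Individuals and objects are then to be positioned so that every individual prefers nearer objects to farther ones. No ranking comes with a numerical scale, and the judgments of two individuals are never compared.

Shepard \cite{shepard} argued that ordinal information of this general kind becomes metric information when the items are numerous. For MDS in Euclidean space this was proved by Kleindessner and von Luxburg \cite{kvl} and by Arias-Castro \cite{ac}, and for unfolding by Arias-Castro, Berenfeld and Kane \cite{abk}. Coda and Arias-Castro \cite{coda} recently developed the corresponding theory on the sphere. Their result on internal unfolding assumes that the objects fill the whole sphere, in both the true and the alternative configuration, and they leave open whether assumptions on the alternative configuration can be avoided \cite[Remark 4.2]{coda}.

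In all of these results the geometry is given, and the points from which comparisons are made fill an open set. However, the choice between a flat, spherical, hyperbolic or less regular space is itself a scientific question, one that the data ought to answer. Moreover, a study may well involve many objects but only a few individuals. An unknown Riemannian metric in dimension $d$ consists of
\[
D:=d(d+1)/2
\]
unknown functions of $d$ variables, and every individual adds an unknown monotone function relating rank to distance. We are led to the following question: {\em Can the rankings of a fixed, finite number of individuals determine an arbitrary Riemannian geometry, and if so, how many individuals does it take?}

The answer is $D+1$. Four individuals suffice on a surface, and seven in dimension three. Precisely, let $M$ be any complete Riemannian manifold of dimension $d\ge2$, and place $D+1$ individuals on it outside a null set of positions. Let the objects fill a connected open set $\cY$ that contains at least one individual. We show in Theorem~\ref{thm:main} that any continuous placement of the objects, in any complete Riemannian $d$-manifold, that reproduces the rankings multiplies the metric on $\cY$ by a constant. When $\cY=M$, the whole manifold is recovered, including its topology. The requirement that $\cY$ contain an individual can be dropped if $M$ is real-analytic, as are spheres, hyperbolic spaces and their products. It can also be dropped if there are $3D-1$ individuals. In the other direction, $D$ individuals are too few on every manifold, even when $\cY$ is required to contain them all (Theorem~\ref{thm:sharp}).

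\subsection{Related Work}
\label{sec:related}

The closest result on ordinal data in an unknown space is due to Le Gouic \cite{legouic}. He shows that a complete geodesic space is determined up to scale by the comparisons between all pairs of distances. His proof, like the MDS proofs in \cite{kvl,ac,coda}, is built on the preservation of midpoints. That tool is not available here, since our data contain no comparison involving the distance between two objects. Fefferman, Marty and Ren \cite{fmr} recover geodesic distances up to scale from noisy observations on pairs of sample points. Tabaghi et al.\ \cite{tabaghi} study what distance comparisons reveal about a space of constant curvature.

On the metric side, there is a large literature on recovering a manifold from travel times. Lassas and Saksala \cite{ls} and Ivanov \cite{ivanov} use distance functions that are known up to additive constants, and de Hoop et al.\ \cite{dehoop} use families of wavefronts. These works involve a continuum of sources and of receivers. Reading the metric tensor off the eikonal equation, once numerical distances are known, is a standard step there; see, e.g., \cite[Section 4.3]{lo}. Our main task is to produce numerical distances from finitely many rankings in the first place. We know of no earlier result in which finitely many rankings determine an unknown Riemannian metric.

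The spheres centered at the individuals form a web, and we borrow several ideas from web geometry. Lemma~\ref{lem:smooth} is a version of the theorem of Dufour and Jean \cite{dj} on the smoothness of homeomorphisms between webs. The equation studied in Section~\ref{sec:calibration} resembles an abelian relation. The analysis of such relations through finite jets, as in \cite{cl}, and through the eigenvectors of an infinitesimal symmetry, as in \cite{mpp}, is well established. Finally, the volume argument in Lemma~\ref{lem:step} is familiar from work on volume-preserving $1$-Lipschitz maps \cite{bi}, and the covering argument in Lemma~\ref{lem:resolve} follows \cite{syc}.

\subsection{Outline of the paper}

Section~\ref{sec:calibration} studies the linear functional equation that ties together the scales of the different individuals. Section~\ref{sec:unfolding} treats unfolding in an unknown manifold. As in \cite{abk,coda}, we state the discrete problem, solve its continuum version, and then return to finite samples in an asymptotic regime. Section~\ref{sec:sphere} applies the result to the sphere.

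\subsection{Background and notation}
\label{sec:notation}

All manifolds are smooth, connected, complete Riemannian manifolds without boundary, and $M$ has dimension $d\ge2$. We write $\dist$ for geodesic distance and $[m]:=\{1,\dots,m\}$. Balls are open, and `almost every' refers to Riemannian volume or its products. A {\em local homothety} of ratio $\lambda>0$ is a smooth map between manifolds of equal dimension whose differential multiplies all lengths by the constant $\lambda$. It is a {\em homothety} if it is bijective. By the Myers--Steenrod theorem \cite{ms}, a distance-preserving homeomorphism between open subsets of manifolds is a smooth isometry.

Let $C(x)$ be the union of $\{x\}$ and the cut locus of $x$. We use the following standard facts \cite{petersen}. The set $C(x)$ is closed and null, and $y\in C(x)$ if and only if $x\in C(y)$. The set of pairs with $y\notin C(x)$ is open. On it the distance is smooth, and analytic if $M$ is, with unit gradient in each variable. The map $\exp_y$ is a diffeomorphism from a punctured star-shaped open subset of $T_yM$ onto $M\setminus C(y)$. In addition, $C(x)$ has $\sigma$-finite Hausdorff measure $\cH^{d-1}$, because the cut time is locally Lipschitz where it is finite \cite{it}.

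A relatively closed subset of an open set is called {\em thin} if its $\cH^{d-1}$ measure is zero. In a convex open subset of $\bbR^d$, every segment is a limit of parallel segments that miss a given thin set, since the projection of that set along the segment is null. In particular, a connected open set remains connected when a thin set is removed.

\begin{lemma}
\label{lem:hessian}
Fix $y\in M$ and a unit vector $v\in T_yM$. For $t>0$ below the cut time in the direction $-v$, let $S_t$ be the Hessian at $y$ of the distance from $\exp_y(-tv)$. Then $S_t(v,\cdot)=0$, and $S_t(w,w)$ is strictly decreasing in $t$ for every $w$ not parallel to $v$.
\end{lemma}

\begin{proof}
The distance has unit gradient, equal to $v$ at $y$, which gives the first claim. We may therefore assume $w\perp v$. By the index lemma, $S_t(w,w)$ is the minimum of the index form over the fields along the geodesic that vanish at $\exp_y(-tv)$ and equal $w$ at $y$, and only the Jacobi field attains it. For $t'>t$, the minimizer for $t$, extended by zero, is admissible for $t'$ and is not a Jacobi field.
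\end{proof}

Given individuals $x_1,\dots,x_m\in M$, we always write $u_i:=\dist(x_i,\cdot)$, and $u_J:=(u_j)_{j\in J}$ for $J\subset[m]$. We abbreviate $\rd u_i\otimes\rd u_i$ to $\rd u_i^2$. A point $y$ is {\em regular} if it lies in no $C(x_i)$, any $d$ or fewer of the $\rd u_i$ are linearly independent at $y$, and so are any $D$ or fewer of the $\rd u_i^2$. We let $\Sigma_i$ be the closed set of points $y$ at which the covectors $\{\rd u_j(y): j\ne i,\ y\notin C(x_j)\}$ fail to span $T_y^*M$.

\begin{lemma}
\label{lem:generic}
Almost every $(x_1,\dots,x_m)\in M^m$ has the following properties.
\begin{enumerate}[(i)]
\item The regular points form a dense open set.
\item For $i\ne j$, we have $x_j\notin C(x_i)$, and $\{u_i=a\}\cap\{u_j=b\}$ is thin for all $a,b$.
\item If $m\ge d+2$, every $\Sigma_i$ is thin.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Regularity is an open condition. For fixed $y$, it requires certain nontrivial polynomials in the directions of the $x_i$, as seen from $y$, not to vanish. Hence $y$ is regular for almost every tuple. Let $y$ range over a countable dense set.

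(ii) By Sard's theorem, we may assume that $x_j\notin C(x_i)$ is a regular value of $\exp_{x_i}$. Then only countably many geodesics issuing from $x_i$ pass through $x_j$. We may assume $a,b>0$. The set $\{u_i=a\}$ lies in the image of the map $\xi\mapsto\exp_{x_i}(a\xi)$, defined on unit vectors. By the area formula, the points where this map is not an immersion have $\cH^{d-1}$-null image. The rest of the image is covered by countably many embedded hypersurfaces, which are normal to the corresponding geodesics by the Gauss lemma. The same applies to $\{u_j=b\}$. Transversal intersections of two such hypersurfaces have dimension $d-2$. At a tangential intersection the two geodesics are tangent, so the complete geodesic $t\mapsto\exp_{x_i}(t\xi)$ passes through $x_j$. This leaves countably many points.

(iii) It suffices to consider $d+1$ individuals and to show that, for almost every choice, those $\rd u_j(y)$ with $y\notin C(x_j)$ span $T^*_yM$ at $\cH^{d-1}$-almost every $y$. On the set of $(y,x_1,\dots,x_{d+1})$ with $y\notin\bigcup_jC(x_j)$, use the variables $w_j=\exp_y^{-1}(x_j)$, which are parallel to the gradients $\nabla u_j(y)$. The condition that $(w_1,\dots,w_{d+1})$ have rank $r<d$ defines a submanifold of codimension $(d-r)(d+1-r)\ge2$. By Sard's theorem, its fiber over almost every tuple has dimension at most $d-2$. It remains to treat $y\in C(x_j)$. For fixed $x_j$ and $y$, almost every choice of the other $d$ individuals gives $d$ smooth functions with independent differentials at $y$. We conclude by Tonelli's theorem, which applies because $\cH^{d-1}$ is $\sigma$-finite on $C(x_j)$.
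\end{proof}

\section{Local calibration}
\label{sec:calibration}

Suppose that a second metric induces the same rankings, so that its distance functions have the form $\phi_i(u_i)$. Where everything is smooth, its dual metric $K$, a quadratic form on covectors, satisfies the eikonal equations
\begin{equation}
\label{eq:eikonal}
K(\rd u_i,\rd u_i)=\psi_i(u_i),\qquad \psi_i:=(\phi_i')^{-2}.
\end{equation}
At a regular point, $D$ of these equations determine $K$, whatever the $\psi_i$ are. One more equation constrains the $\psi_i$. In this section we find points near which that constraint forces all the $\psi_i$ to be the same constant.

It is convenient here to number the individuals from $0$. Let $u_0,\dots,u_D$ be smooth functions near a point $y$, such that $\rd u_1^2,\dots,\rd u_D^2$ form a basis of the symmetric $2$-tensors. Define smooth functions $a_i$, and an operator $L$ acting on tuples $\psi=(\psi_0,\dots,\psi_D)$ of functions of one variable, by
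\begin{equation}
\label{eq:L}
\rd u_0^2=\sum_{i=1}^Da_i\,\rd u_i^2,\qquad
L\psi:=\psi_0(u_0)-\sum_{i=1}^Da_i\,\psi_i(u_i).
\end{equation}
Then \eqref{eq:eikonal} implies $L\psi=0$. If the $u_i$ have unit gradient for some metric, then $L\one=0$, where $\one:=(1,\dots,1)$.

Let $\cP_k$ be the space of tuples of polynomials of degree at most $k$. Let $T_k$ be the linear map that sends $\psi\in\cP_k$ to the $k$-jet of $L\psi$ at $y$. We call $y$ {\em rigid} if $L$ is defined near $y$ and $\ker T_k=\bbR\one$ for some $k\ge1$. This is a maximal rank condition, so the rigid points form an open set. If $\psi$ is smooth and $L\psi=0$ near a rigid point $y$, then replacing each $\psi_i$ by its Taylor polynomial at $u_i(y)$ shows that
\begin{equation}
\label{eq:rigid}
\psi_0(u_0(y))=\dots=\psi_D(u_D(y)),\qquad \psi_i'(u_i(y))=0\quad\text{for all }i.
\end{equation}

\subsection{Flat setting}

Magnifying a neighborhood of the individual $x_0$ leads to the following model on $\bbR^d$:
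\begin{equation}
\label{eq:model}
u_0(z)=\|z\|,\qquad u_i(z)=\langle v_i,z\rangle,\quad i\in[D],
\end{equation}
where the $v_i$ are unit vectors whose squares form a basis. Define quadratic forms $q_i$ by $z\otimes z=\sum_iq_i(z)\,v_i\otimes v_i$. Then $a_i=q_i/\|z\|^2$ and $q_i(v_j)=\delta_{ij}$. The model is not rigid. Indeed, pairing the definition of the $q_i$ with $z\otimes z$ shows that $\sigma:=(t^2,\dots,t^2)$ satisfies $L\sigma=0$. This solution corresponds to the dual metrics $I-\kappa\,z\otimes z$, of constant curvature $\kappa$. We show that it is the only ambiguity. Let $V_0:=\spn\{\one,\sigma\}$.

\begin{lemma}
\label{lem:model}
Fix a unit vector $e\in\bbR^d$. For almost every $(v_1,\dots,v_D)$, the model \eqref{eq:model} satisfies $\ker T_k=V_0$ at the point $e$ for all large $k$.
\end{lemma}

\begin{proof}
After multiplication by the determinant of the $v_i\otimes v_i$, the matrix of $T_k$ is polynomial in the $v_i$. Its rank is therefore maximal almost everywhere, and it suffices to exhibit one tuple with the stated property.

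Take a basis $b_1,\dots,b_d$ of unit vectors with pairwise acute angles. Let the angle between $b_1$ and $b_2$ be $2\theta$, with $\theta/\pi$ irrational. Let the $v_i$ be the vectors $b_a$ together with their normalized midpoints $(b_a+b_{a'})/\|b_a+b_{a'}\|$. Their squares form a basis, and they all lie in the open convex cone $\Gamma:=\{z:\langle v_i,z\rangle>0\text{ for all }i\}$. After a rotation, we may assume that $e\in\Gamma$ and that $q_i(e)\ne0$ for all $i$. In particular, $e$ is parallel to no $v_i$.

We first pass to formal power series. If $\psi\in\ker T_{k+1}$ has components $c_i(t-u_i(e))^{k+1}$, then
\[
c_0\,e^{\otimes(k+1)}=\sum_{i=1}^Dc_i\,q_i(e)\,v_i^{\otimes(k+1)}.
\]
For $k\ge D$, these powers of $D+1$ pairwise non-parallel vectors are independent, so $\psi=0$. Thus Taylor truncation $\ker T_{k+1}\to\ker T_k$ is injective for $k\ge D$, and hence bijective for large $k$. It follows that, for large $k$, $\ker T_k$ is isomorphic to the space $V$ of solutions of $L\psi=0$ in which each $\psi_i$ is a formal power series in $t-u_i(e)$. In particular, $V$ has finite dimension. We complexify and show that $V=V_0$.

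The $a_i$ are homogeneous of degree $0$ and the $u_i$ of degree $1$, so that
\begin{equation}
\label{eq:euler}
\langle z,\nabla\rangle L\psi=L(t\psi').
\end{equation}
Hence $\psi\mapsto t\psi'$ acts on $V/V_0$. If $V\ne V_0$, this action has an eigenvector, with eigenvalue $\alpha\in\mathbb{C}$ say. We can choose a representative $\psi\in V\setminus V_0$ such that $t\psi_i'-\alpha\psi_i=\beta t^\alpha$ for all $i$, where $\beta=0$ unless $\alpha\in\{0,2\}$. Then $\psi_i=(c_i+\beta\log t)t^\alpha$, and by analyticity $L\psi=0$ throughout $\Gamma$. Evaluating at $z=v_j$ gives $c_j=c_0$. So all the $\psi_i$ are equal to one nonzero function $F(t)=(c+\beta\log t)t^\alpha$.

Now restrict to the unit circle of $\spn\{b_1,b_2\}$, with the angle $\omega$ measured from the midpoint of $b_1$ and $b_2$. Only three of the $q_i$ are nonzero there, and the equation becomes
\begin{equation}
\label{eq:circle}
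\begin{split}
F(1)={}&\frac{\sin\omega\,\sin(\omega+\theta)}{\sin\theta\,\sin2\theta}F(\cos(\omega-\theta))
+\frac{\sin\omega\,\sin(\omega-\theta)}{\sin\theta\,\sin2\theta}F(\cos(\omega+\theta))\\
&-\frac{\sin(\omega-\theta)\sin(\omega+\theta)}{\sin^2\theta}F(\cos\omega).
\end{split}
\end{equation}
By analyticity, this holds for $|\omega|<\pi/2-\theta$. At $\omega=\pi/2-\theta$, the first and third terms are analytic. The coefficient of the second does not vanish there, since $\theta<\pi/4$, and $\cos(\omega+\theta)$ has a simple zero. Therefore $F$ extends analytically across $t=0$, which forces $\beta=0$ and $\alpha\in\{0,1,2,\dots\}$. Then \eqref{eq:circle} is an identity between trigonometric polynomials. On the right, the Fourier coefficient of order $\alpha+2$ is
\[
\frac{c}{2^{\alpha}}\cdot\frac{\cos\theta-\cos((\alpha-1)\theta)}{4\sin^2\theta\,\cos\theta}.
\]
It must vanish, and as $\theta/\pi$ is irrational, $\alpha\in\{0,2\}$. Thus $\psi\in V_0$, a contradiction.
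\end{proof}

\subsection{Riemannian setting}

We return to the distance functions $u_i=\dist(x_i,\cdot)$. Near $x_0$, the spheres around the other individuals are not exactly flat, and their curvature eliminates the solution $\sigma$.

\begin{lemma}
\label{lem:near}
For almost every $(x_0,\dots,x_D)\in M^{D+1}$, every neighborhood of $x_0$ contains a rigid point.
\end{lemma}

\begin{proof}
Fix $x_0$, normal coordinates centered there, and a unit vector $e$. For $i\in[D]$, we may assume that $x_i=\exp_{x_0}(-t_iv_i)$ with $t_i$ below the cut time. Let $S_i$ be the Hessian of $u_i$ at $x_0$, and set
\[
R(z):=\sum_{i=1}^Dq_i(z)\,\langle v_i,z\rangle\,S_i(z,z).
\]
For almost every choice of the directions $v_i$, Lemma~\ref{lem:model} applies, all the $\langle v_i,e\rangle$ are nonzero, $q_1(e)\ne0$, and $v_1\ne\pm e$. By Lemma~\ref{lem:hessian}, $R(e)$ is then strictly monotone in $t_1$. So we may also assume $R(e)\ne0$.

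Consider the rescaled functions $u_i^\eps(z):=(u_i(\eps z)-u_i(0))/\eps$. They are smooth in $(\eps,z)$ near $(0,e)$, with
\[
u_0^\eps(z)=\|z\|,\qquad u_i^\eps(z)=\langle v_i,z\rangle+\tfrac{\eps}{2}S_i(z,z)+O(\eps^2),\quad i\in[D].
\]
Let $a_i^\eps$, $L^\eps$ and $T_k^\eps$ be the associated objects at $e$. The case $\eps=0$ is the model \eqref{eq:model}. For $\eps>0$, the point $\eps e$ is rigid as soon as $\ker T_k^\eps=\bbR\one$. Evaluating the first identity in \eqref{eq:L} on the radial vector $z$ gives $\|z\|^2=\sum_ia_i^\eps\,(\langle z,\nabla\rangle u_i^\eps)^2$. Consequently,
\begin{equation}
\label{eq:perturb}
L^\eps\sigma=\sum_{i=1}^Da_i^\eps\Big[(\langle z,\nabla\rangle u_i^\eps)^2-(u_i^\eps)^2\Big]=\eps\,\frac{R(z)}{\|z\|^2}+O(\eps^2),
\end{equation}
and the same expansion holds for all derivatives in $z$.

We claim that, for arbitrarily large $k$, the $k$-jet of $R/\|z\|^2$ is not in the range of $T_k^0$. Otherwise its preimage is a coset of $V_0$ for all large $k$. Truncation maps each of these cosets onto the preceding one, so there is a formal solution of $L^0\chi=R/\|z\|^2$. The right-hand side is homogeneous of degree $3$, so $t\chi'-3\chi\in V_0$ by \eqref{eq:euler}. Subtracting an element of $V_0$ from $\chi$, we get $t\chi'=3\chi$, that is, $\chi_i=c_it^3$. Hence, near $e$,
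\[
c_0\|z\|^5-\sum_{i=1}^Dc_i\,q_i(z)\langle v_i,z\rangle^3=R(z).
\]
As $d\ge2$, the function $\|z\|^5$ is not a polynomial on any open set, so $c_0=0$. The identity is then polynomial and holds everywhere. At $z=v_j$ it reads $-c_j=S_j(v_j,v_j)=0$. Thus $R\equiv0$, contrary to $R(e)\ne0$.

Fix $k$ as in the claim, large enough that $\ker T_k^0=V_0$, and let $W$ be a complement of $V_0$ in $\cP_k$. By \eqref{eq:perturb}, the linear map $(w,c)\mapsto T_k^\eps(w+c\sigma/\eps)$ on $W\times\bbR$ converges to an injective map as $\eps\to0$. It is therefore injective for small $\eps>0$, which means that $\ker T_k^\eps=\bbR\one$.
\end{proof}

\begin{lemma}
\label{lem:analytic}
If $M$ is real-analytic, the rigid points are dense for almost every $(x_0,\dots,x_D)\in M^{D+1}$.
\end{lemma}

\begin{proof}
Let $\cW$ be the open set of $(y,x_0,\dots,x_D)$ with $x_i\notin C(y)$ for all $i$. It is connected, because $M$ and all the sets $M\setminus C(y)$ are connected. For fixed $k$, consider the subset of $\cW$ where either $L$ is undefined at $y$ or $\ker T_k\ne\bbR\one$. After clearing denominators in the minors of $T_k$, this is locally the common zero set of finitely many analytic functions. By Lemma~\ref{lem:near}, it is a proper subset of $\cW$ for some $k$, and is then null. We conclude by Fubini's theorem.
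\end{proof}

With more individuals, one derivative of \eqref{eq:eikonal} is enough.

\begin{lemma}
\label{lem:many}
Fix $y\in M$ and $m\ge3D-1$. For almost every $(x_1,\dots,x_m)$, any smooth symmetric tensor $K$ that satisfies $K(\rd u_i,\rd u_i)=\psi_i(u_i)$ near $y$, for some smooth $\psi_1,\dots,\psi_m$, is a multiple of the dual metric of $M$ at $y$.
\end{lemma}

\begin{proof}
Identify vectors with covectors, and view $A:=K(y)$ and $B(w):=\nabla_wK(y)$ as symmetric operators. If an individual's distance function has gradient $v$ and Hessian $S$ at $y$, differentiating along its level set gives
\begin{equation}
\label{eq:first}
\langle B(w)v,v\rangle+2S(w,Av)=0\qquad\text{for all }w\perp v.
\end{equation}
Let $V_l$ be the space of all pairs $(A,B)$ that satisfy \eqref{eq:first} for $x_1,\dots,x_l$. It contains $(I,0)$. When $y$ is regular, an element of $V_D$ is determined by $A$ and the $D$ numbers $\langle B(v_i)v_i,v_i\rangle$, so $\dim V_D\le2D$.

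Suppose that $V_l$ contains a pair with $A\notin\bbR I$. For almost every unit vector $v$, the vector $w:=Av-\langle Av,v\rangle v$ is nonzero, and $S(w,Av)=S(w,w)$. By Lemma~\ref{lem:hessian}, this pair satisfies \eqref{eq:first} for at most one individual $\exp_y(-tv)$ before the cut point. Hence $\dim V_{l+1}<\dim V_l$ for almost every $x_{l+1}$. After at most $2D-1$ such steps, only pairs with $A\in\bbR I$ remain.
\end{proof}

\section{Riemannian internal unfolding}
\label{sec:unfolding}

We now consider conditional ordinal unfolding in which the individuals, the objects and the space are all unknown.

\subsection{Discrete setting}
\label{sec:discrete}

The data are ranks $(r_{ik}:i\in[m],k\in[n])$, each row being a permutation of $(1,\dots,n)$. The problem is the following:
\begin{equation}
\label{eq:problem}
\begin{gathered}
\text{Find a manifold $N$ and points }\tilde x_1,\dots,\tilde x_m,\tilde y_1,\dots,\tilde y_n\in N\\
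\text{such that }\dist(\tilde x_i,\tilde y_k)<\dist(\tilde x_i,\tilde y_l)\text{ whenever }r_{ik}<r_{il}.
\end{gathered}
\end{equation}
We assume that the data are realizable: $r_{ik}$ is the rank of $u_i(y_k)$ among $u_i(y_1),\dots,u_i(y_n)$, for some individuals $x_i$ and objects $y_k$ in a manifold $M$, with no ties. A homothety carries solutions to solutions. For finite $n$, so does any small perturbation of the points or of the metric. The question is whether homotheties are the only ambiguity left when $n\to\infty$ and $m$ stays fixed.

\subsection{Continuum setting}
\label{sec:continuum}

Following \cite{shepard}, let the objects fill a non-empty connected open set $\cY\subset M$. An {\em alternative configuration} consists of a manifold $N$ of dimension $d$, individuals $\tilde x_1,\dots,\tilde x_m\in N$, and a continuous map $g:\cY\to N$ such that, with $\tilde u_i:=\dist(\tilde x_i,\cdot)$,
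\begin{equation}
\label{eq:preserve}
u_i(y)<u_i(y')\ \Rightarrow\ \tilde u_i(g(y))<\tilde u_i(g(y')),\qquad\text{for all }i\in[m]\text{ and }y,y'\in\cY.
\end{equation}
We do not assume that $g$ is injective, open or differentiable, and the positions of the $\tilde x_i$ are unrestricted.

The proof of the main result, Theorem~\ref{thm:main}, has three parts. We show that $g$ is smooth on a dense open set. The results of Section~\ref{sec:calibration} then make $g$ a local homothety on some small ball. Finally, we spread this property over $\cY$, across the cut loci, by letting any $D$ individuals calibrate the scale of another. In the next three lemmas, $m\ge D+1$, the individuals $x_i$ are as in Lemma~\ref{lem:generic}, and an alternative configuration is given. Note that $D+1\ge d+2$.

\begin{lemma}
\label{lem:phi}
There are continuous, strictly increasing functions $\phi_i$ on the intervals $u_i(\cY)$ such that $\tilde u_i\circ g=\phi_i\circ u_i$ on $\cY$.
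\end{lemma}

\begin{proof}
Suppose $u_i(y)=u_i(y')$ with $y\ne y'$. Then $y\ne x_i$, and moving from $y$ toward $x_i$ produces points $y_n\to y$ with $u_i(y_n)<u_i(y')$. By \eqref{eq:preserve} and continuity, $\tilde u_i(g(y))\le\tilde u_i(g(y'))$, and equality follows by symmetry. Thus $\phi_i$ is well defined and strictly increasing. It is continuous because its range $\tilde u_i(g(\cY))$ is an interval.
\end{proof}

\begin{lemma}
\label{lem:smooth}
There is a dense open set $\Omega\subset\cY$ of regular points such that each $\phi_i$ is smooth with $\phi_i'>0$ on $u_i(\Omega)$, and $g$ is a local diffeomorphism on $\Omega$. The dual $K$ of the metric pulled back by $g$ satisfies \eqref{eq:eikonal} on $\Omega$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the open set of regular $y\in\cY$ such that $g(y)$ lies in no $C(\tilde x_i)$ and any $d$ of the $\rd\tilde u_i$ are independent at $g(y)$. To see that it is dense, take a small ball $\cB\subset\cY$ of regular points on which $u_J$ is a chart whenever $|J|=d$. By Lemma~\ref{lem:phi}, $g$ is injective on $\cB$ and every such $\tilde u_J$ is injective on $g(\cB)$. By invariance of domain, $g(\cB)$ is open. Away from the closed null sets $C(\tilde x_i)$, each $\tilde u_J$ is a smooth injection, so it has full rank on a dense open set by the constant rank theorem. Hence $\Omega$ meets $\cB$.

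Fix $y\in\Omega$ and $i\in[m]$. Choose $J\ni i$ with $|J|=d$, another index $j\in J$, and an index $l\notin J$. Express $u_l$ in the chart $u_J$, and freeze all coordinates other than $(s,t)=(u_i,u_j)$ at their values at $y$. This gives a smooth function $U(s,t)$. The same construction at $g(y)$ gives a smooth function $\tilde U$. By the definition of $\Omega$, their partial derivatives do not vanish. On a small rectangle we have
\begin{equation}
\label{eq:web}
\phi_l(U(s,t))=\tilde U(\phi_i(s),\phi_j(t)).
\end{equation}
Being monotone, $\phi_j$ is differentiable at some $t_0$ in the range considered. Since $\partial_2U\ne0$, \eqref{eq:web} shows that $\phi_l$ is differentiable at $U(s,t_0)$ for every $s$. Since $\partial_1\tilde U\ne0$, it then shows that $\phi_i$ is differentiable at every $s$. Differentiating \eqref{eq:web} in each variable and eliminating $\phi_l'$, we get
\[
\phi_i'(s)=\phi_j'(t_0)\cdot\frac{\partial_1U}{\partial_2U}(s,t_0)\cdot\frac{\partial_2\tilde U}{\partial_1\tilde U}(\phi_i(s),\phi_j(t_0)).
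\]
This is a differential equation with a smooth right-hand side, so $\phi_i$ is smooth near $u_i(y)$. As $\phi_i$ is not constant, $\phi_j'(t_0)\ne0$, and so $\phi_i'$ does not vanish. In the charts $u_J$ and $\tilde u_J$, the map $g$ acts on each coordinate by the corresponding function $\phi$, so it is a local diffeomorphism. Finally, \eqref{eq:eikonal} states that $\tilde u_i$ has unit gradient.
\end{proof}

\begin{lemma}
\label{lem:step}
Let $\cB\subset\cY$ be a ball and $i\in[m]$. Suppose that $\phi_j(t)-t$ is constant on $u_j(\cB)$ for every $j\ne i$. Then $g$ is a local isometry on $\cB$, and $\phi_i(t)-t$ is constant on $u_i(\cB)$.
\end{lemma}

\begin{proof}
Write $\phi_j(t)=t+b_j$ for $j\ne i$. On $\cB\cap\Omega$ we have $K(\rd u_j,\rd u_j)=1$ for at least $D$ indices, so $\rd g$ is isometric there. The complement of $\Omega$ could have positive volume, and we deal with it in two stages.

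First, take $y\in\cB\setminus\Sigma_i$. There is $J\not\ni i$ such that $u_J$ is a chart near $y$. As before, $g$ maps a neighborhood of $y$ homeomorphically onto an open set. Its inverse is $h=u_J^{-1}\circ(\tilde u_J-b_J)$. This map is locally Lipschitz, and is smooth outside the closed null set $\tilde C:=\bigcup_{j\in J}C(\tilde x_j)$. Its differential is isometric on a dense set, and so everywhere outside $\tilde C$. It follows that $h$ is $1$-Lipschitz near $g(y)$ and, by the area formula, that it preserves volume.

Let $z\ne z'$ be close to $g(y)$, and set $r:=\dist(z,z')/2$ and $\delta:=\dist(h(z),h(z'))$. The balls of radius $r$ around $z$ and $z'$ are disjoint. Their images under $h$ are disjoint too, and lie in the ball of radius $r+\delta$ around $h(z)$. Small balls have nearly Euclidean volume, so $(r+\delta)^d\ge\frac32r^d$. This shows that $g$ is Lipschitz near $y$. Its differential is isometric outside the null set $h(\tilde C)$, so $g$ is in fact $1$-Lipschitz near $y$. Thus $g$ preserves distances near $y$, and is a smooth isometry there.

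Next, take $y\in\cB\cap\Sigma_i$. Work in a small convex coordinate neighborhood of $y$ that $g$ maps into a compact part of a chart of $N$. Outside $\Sigma_i$, the first derivatives of $g$ are bounded. So are the second derivatives, because a local isometry satisfies
\[
\partial_a\partial_bg^c=\Gamma_{ab}^e\,\partial_eg^c-\tilde\Gamma^c_{ef}(g)\,\partial_ag^e\,\partial_bg^f,
\]
where $\Gamma$ and $\tilde\Gamma$ are the Christoffel symbols. As $\Sigma_i$ is thin, every segment is a limit of segments that miss it. Integrating along these shows that $\rd g$ is Lipschitz outside $\Sigma_i$, and then that its continuous extension is the differential of $g$ everywhere. So $g$ is $C^1$ with isometric differential, and is a local isometry near $y$.

Finally, let $y\in\cB$ be such that $t:=u_i(y)>\inf u_i(\cB)$. Then $t>0$ and $\phi_i(t)>0$. Moving a small distance $s$ from $y$ toward $x_i$ lowers $u_i$ by $s$ and lowers $\tilde u_i\circ g$ by at most $s$. Hence $\phi_i(t-s)\ge\phi_i(t)-s$. Moving from $g(y)$ toward $\tilde x_i$, and using the local inverse of $g$, gives the opposite inequality. The continuous function $\phi_i$ therefore has left derivative $1$ at every such $t$, and so $\phi_i(t)-t$ is constant on $u_i(\cB)$.
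\end{proof}

\begin{theorem}
\label{thm:main}
Let $M$ be a complete Riemannian manifold of dimension $d\ge2$, and let $m\ge d(d+1)/2+1$. Almost every $(x_1,\dots,x_m)\in M^m$ has the following property. Let $\cY\subset M$ be any non-empty connected open set, and suppose that at least one of these conditions holds:
\begin{enumerate}[(a)]
\item $\cY$ contains one of the $x_i$;
\item $M$ is real-analytic;
\item $m\ge3D-1$.
\end{enumerate}
Then, for every alternative configuration $(N,\tilde x_1,\dots,\tilde x_m,g)$, the map $g$ is a local homothety of some ratio $\lambda>0$, and there are constants $b_i$ such that
\begin{equation}
\label{eq:affine}
\dist(\tilde x_i,g(y))=\lambda\dist(x_i,y)+b_i\qquad\text{for all }i\in[m]\text{ and }y\in\cY.
\end{equation}
If $x_i\in\cY$, then $\tilde x_i=g(x_i)$ and $b_i=0$. If $\cY=M$, then $g$ is a homothety of $M$ onto $N$.
\end{theorem}

\begin{proof}
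We discard the null set of Lemma~\ref{lem:generic}, and that of Lemma~\ref{lem:near} for each ordered choice of $D+1$ individuals. In case (b) we do the same with Lemma~\ref{lem:analytic}. In case (c) we discard the null sets of Lemma~\ref{lem:many} for a countable dense set of points. None of these sets depends on $\cY$ or on the alternative configuration.

We first find a ball $\cB_0\subset\Omega$ on which $K$ is a constant multiple of the dual metric of $M$. In cases (a) and (b), the open set of points that are rigid for a suitable choice of $D+1$ individuals meets $\cY$, and so contains a ball $\cB_0\subset\Omega$. By \eqref{eq:eikonal} and \eqref{eq:rigid}, the functions $K(\rd u_i,\rd u_i)$ for these individuals are all equal to one constant on $\cB_0$. Their tensors $\rd u_i^2$ span, so the assertion follows. In case (c), Lemma~\ref{lem:many} and continuity show that, on $\Omega$, $K$ is the dual metric times a function. That function equals both $\psi_1(u_1)$ and $\psi_2(u_2)$. Since $\rd u_1$ and $\rd u_2$ are independent, it is locally constant, and any ball $\cB_0\subset\Omega$ will do.

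Rescale $N$ so that the constant is $1$. By \eqref{eq:eikonal}, for every $i\in[m]$ we now have $\phi_i(t)=t+b_i$ on $u_i(\cB_0)$. Let $I_i$ be the largest subinterval of $u_i(\cY)$ that contains $u_i(\cB_0)$ and on which this identity holds. It is closed in $u_i(\cY)$. Define
\begin{align*}
Z&:=\{y\in\cY:u_i(y)\in I_i\text{ for all }i\},\\
P&:=\{y\in\cY:u_i(y)\text{ is an endpoint of }I_i\text{ for at least two indices }i\}.
\end{align*}
The set $Z$ is closed in $\cY$ and contains $\cB_0$. The set $P$ is thin by Lemma~\ref{lem:generic}(ii), so $\cY\setminus P$ is connected and dense in $\cY$.

Take $y\in Z\setminus P$. There is an index $i$ such that $u_j(y)$ is interior to $I_j$ for all $j\ne i$. Choose a ball $\cB\subset\cY$ around $y$ with $u_j(\cB)\subset I_j$ for all $j\ne i$. By Lemma~\ref{lem:step}, $\phi_i(t)-t$ is constant on the interval $u_i(\cB)$. This interval meets $I_i$, so it is contained in $I_i$ by maximality. Thus $\cB\subset Z$. We have shown that $Z\setminus P$ is non-empty, open and closed in $\cY\setminus P$, and therefore $Z=\cY$. This proves \eqref{eq:affine}. A further application of Lemma~\ref{lem:step} shows that, in the rescaled metric, $g$ is a local isometry on all of $\cY$.

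If $x_i\in\cY$, then $\tilde u_i$ has a local minimum at $g(x_i)$, because $g$ is open. The only local minimum of $\tilde u_i$ is $\tilde x_i$, so $g(x_i)=\tilde x_i$ and $b_i=0$. If $\cY=M$, then $g$ is a local isometry from a complete manifold to a connected one, and hence a covering map \cite{petersen}. By \eqref{eq:affine}, $g^{-1}(\tilde x_1)=\{x_1\}$, so the covering has one sheet.
\end{proof}

\begin{remark}
In the language of measurement, \eqref{eq:affine} turns $m$ unrelated ordinal scales into interval scales with a common unit. Note also that $N$ need not be analytic in case (b).
\end{remark}

We now show that the number of individuals cannot be lowered in cases (a) and (b), whatever the manifold.

\begin{theorem}
\label{thm:sharp}
Let $1\le m\le D$. For almost every $(x_1,\dots,x_m)\in M^m$, there are a connected open set $\cY$ containing all the $x_i$, and a complete metric $\gamma$ on $M$, such that the identity map $\cY\to(M,\gamma)$ satisfies \eqref{eq:preserve} with $\tilde x_i=x_i$, but is not a local homothety. If $m<D$, we may take $\cY=M$. If $m=D$ and $M$ is compact, we may take $\vol(M\setminus\cY)$ as small as we wish.
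\end{theorem}

\begin{proof}
Let the individuals be as in Lemma~\ref{lem:generic}, and let $\cB$ be a ball of regular points. Suppose that a metric $\gamma$ and a function $w_i$ agree with the original metric and with $u_i$ outside a compact subset of $\cB$, and that $w_i$ is smooth on $\cB$ with unit $\gamma$-gradient. We claim that $w_i=\dist_\gamma(x_i,\cdot)$. Indeed, $w_i$ is locally $1$-Lipschitz for $\gamma$ and vanishes at $x_i$, which gives one inequality. For the other, fix $y$ and minimize $w_i$ over the compact set $\{z:\dist_\gamma(y,z)\le w_i(y)-w_i(z)\}$. From any point other than $x_i$, there is a short unit-speed path along which $w_i$ decreases at unit rate. So the minimizer is $x_i$, and $\dist_\gamma(y,x_i)\le w_i(y)$.

If $m<D$, choose a nonzero smooth symmetric tensor $Q$, compactly supported in $\cB$, with $Q(\rd u_i,\rd u_i)=0$ for all $i$. Adding a small multiple of $Q$ to the dual metric changes the metric on part of $M$ only. By the claim, it changes none of the $u_i$.

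If $m=D$, choose a regular point $y_*$ with $a:=u_1(y_*)>\max_ju_1(x_j)$. This is possible because no $x_j$ is a local maximum of $u_1$, by Lemma~\ref{lem:generic}(ii). Center $\cB$ at $y_*$, and let $\cB'$ be a concentric ball of smaller radius. Pick $a'\in u_1(\cB')$ with $\max_ju_1(x_j)<a'<a$. The set $\cY:=\{u_1<a'\}\cup\cB'$ is open, connected, and contains all the individuals. Take $\chi\in C_c^\infty(\cB)$ with $\chi=1$ on $\cB'$, and $\eta\in C_c^\infty((a',\infty))$ with $\eta'(a)=1$. Set
\[
w_1:=u_1+\eps\chi\,\eta(u_1),\qquad w_j:=u_j\quad\text{for }j\ge2.
\]
For small $\eps>0$, the tensors $\rd w_i^2$ still form a basis on $\cB$, and the $D$ equations $K(\rd w_i,\rd w_i)=1$ define a positive definite $K$. It is the original dual metric outside the support of $\chi$. Let $\gamma$ be the resulting metric on $M$, whose distance functions are the $w_i$ by the claim. On $\cY$ we have $w_1=u_1+\eps\eta(u_1)$, a strictly increasing function of $u_1$, so \eqref{eq:preserve} holds. However, the two metrics agree near $x_1$ and differ at $y_*$. Finally, if $M$ is compact, we can take $a'$ arbitrarily close to $\max u_1$, and the set where that maximum is attained is null.
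\end{proof}

\begin{remark}
Two borderline questions are not settled by these theorems. When $\cY$ is exactly $M$, the number of individuals needed is either $D$ or $D+1$. When $M$ is not analytic and $\cY$ contains no individual, we do not know whether $3D-1$ can always be lowered to $D+1$.
\end{remark}

\subsection{Discrete asymptotic setting}
\label{sec:asymptotic}

We return to problem \eqref{eq:problem}, with $M$ compact. Now no map between the configurations is given, continuous or otherwise, and the fitted space is not assumed to have the right dimension. We say that a tuple of individuals {\em resolves} a manifold if no two distinct points have the same distances to all of them. We call a probability measure {\em spread} if it is absolutely continuous and has full support.

\begin{lemma}
\label{lem:resolve}
If $M$ is compact and $m\ge2d+1$, almost every tuple in $M^m$ resolves $M$.
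\end{lemma}

\begin{proof}
Fix $\rho>0$. The constants below depend only on $M$, $m$ and $\rho$. For $y,y'$ with $\dist(y,y')\ge\rho$, let $f:=\dist(\cdot,y)^2-\dist(\cdot,y')^2$. Almost everywhere, $\nabla f(x)=-2(\exp_x^{-1}y-\exp_x^{-1}y')$. The maps $\exp_x$ are uniformly Lipschitz on bounded sets, so $\|\nabla f\|\ge c>0$. By Laplacian comparison \cite{petersen}, the distribution $\Delta\dist(\cdot,y)^2$ is bounded above by a constant, and it has total mass zero. Hence $\Delta f$ is a signed measure of bounded total variation. If $f_\delta$ denotes $f$ truncated at $\pm\delta$, then
\[
c^2\vol\{|f|<\delta\}\le\int\langle\nabla f,\nabla f_\delta\rangle=-\int f_\delta\,\Delta f=O(\delta).
\]
Take a $\delta$-net of $M$ with $O(\delta^{-d})$ points, where $\delta<\rho/2$. If a tuple fails to distinguish two points at distance at least $2\rho$, then some pair of net points at distance at least $\rho$ has $|f(x_i)|=O(\delta)$ for all $i$. The volume of such tuples is $O(\delta^{m-2d})$. Let $\delta\to0$, and then $\rho\to0$.
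\end{proof}

\begin{theorem}
\label{thm:asymptotic}
Let $M$ be compact, and let $m\ge D+1$ if $d\ge3$, or $m\ge5$ if $d=2$. The following holds for almost every $(x_1,\dots,x_m)\in M^m$. Let $y_1,y_2,\dots$ be objects, without ties, whose empirical distributions converge weakly to a spread measure $\mu$. Let $N$ be a compact manifold of any positive dimension. For each $n$, let a metric $\gamma_n$ on $N$ and points $\tilde x_{n,i},\tilde y_{n,k}\in N$ solve \eqref{eq:problem} for the first $n$ objects. Suppose that, along a subsequence,
\begin{enumerate}[(i)]
\item $\gamma_n$ converges uniformly to a smooth Riemannian metric $\gamma$;
\item $\tilde x_{n,i}\to\tilde x_i$ for each $i$, and the limits resolve $(N,\gamma)$;
\item the empirical distribution of $\tilde y_{n,1},\dots,\tilde y_{n,n}$ converges weakly to a spread measure $\nu$.
\end{enumerate}
Then there is a homothety $g:M\to(N,\gamma)$ such that $\tilde x_i=g(x_i)$ for all $i$ and, along that subsequence,
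\[
\max_{k\le n}\dist_\gamma(\tilde y_{n,k},g(y_k))\to0.
\]
\end{theorem}

Conditions (i)--(iii) exclude degenerate limits, much as the density assumption does in \cite[Theorem 4.4]{coda}. By Lemma~\ref{lem:resolve}, the true configuration satisfies them.

\begin{proof}
We have $m\ge2d+1$, so we may assume that the $x_i$ resolve $M$ and satisfy Theorem~\ref{thm:main}. Let $\tilde u_i:=\dist_\gamma(\tilde x_i,\cdot)$, and define $F_i(t):=\mu\{u_i\le t\}$ and $\tilde F_i(t):=\nu\{\tilde u_i\le t\}$. Metric spheres are null and both measures are spread, so these are homeomorphisms from $u_i(M)$ and $\tilde u_i(N)$ onto $[0,1]$.

The empirical distribution function of the values $u_i(y_k)$ converges uniformly to $F_i$. By (i) and (ii), the fitted distances differ from the values $\tilde u_i(\tilde y_{n,k})$ by $o(1)$, uniformly in $k$. By (iii), their empirical distribution function then converges uniformly to $\tilde F_i$. Both empirical distribution functions take the value $r_{ik}/n$ at the $k$-th object. Therefore, with $\phi_i:=\tilde F_i^{-1}\circ F_i$,
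\begin{equation}
\label{eq:ranks}
\max_{i\in[m]}\max_{k\le n}\big|\tilde u_i(\tilde y_{n,k})-\phi_i(u_i(y_k))\big|\to0.
\end{equation}

The maps $\Phi:=(\phi_i\circ u_i)_{i\in[m]}$ and $\tilde\Phi:=(\tilde u_i)_{i\in[m]}$ are continuous injections of $M$ and $N$ into $\bbR^m$. Both sets of objects become dense, so by \eqref{eq:ranks} the two maps have the same compact image. Hence $g:=\tilde\Phi^{-1}\circ\Phi$ is a homeomorphism, and in particular $N$ has dimension $d$. As $g$ satisfies \eqref{eq:preserve} on $\cY=M$, Theorem~\ref{thm:main} shows that it is a homothety with $g(x_i)=\tilde x_i$. The convergence follows from \eqref{eq:ranks} and the uniform continuity of $\tilde\Phi^{-1}$.
\end{proof}

\section{Spherical internal unfolding}
\label{sec:sphere}

We end with the setting of \cite{coda}, in which both configurations lie on the unit sphere $\bbS^{p-1}\subset\bbR^p$ and the individuals fill an open set. Here continuity can be deduced from the rankings, so that nothing need be assumed about the alternative configuration. The sets of individuals and of objects may be small, disconnected and disjoint.

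\begin{theorem}
\label{thm:sphere}
Let $p\ge3$, and let $\cX,\cY\subset\bbS^{p-1}$ be non-empty open sets. Let $f:\cX\to\bbS^{p-1}$ and $g:\cY\to\bbS^{p-1}$ be any functions such that
\begin{equation}
\label{eq:sphere}
\langle x,y\rangle<\langle x,y'\rangle\ \Rightarrow\ \langle f(x),g(y)\rangle<\langle f(x),g(y')\rangle,\qquad\text{for all }x\in\cX\text{ and }y,y'\in\cY.
\end{equation}
Then $f$ and $g$ are restrictions of one orthogonal transformation.
\end{theorem}

\begin{proof}
Set $d=p-1$ and $m=D+1+p$. Choose $x_1,\dots,x_m\in\cX$ so that any $p$ of them are independent and Theorem~\ref{thm:main} applies to any $D+1$ or more of them. On $\cY':=\cY\setminus\{\pm x_1,\dots,\pm x_m\}$, define $G_i(y):=\langle f(x_i),g(y)\rangle$. Let $I$ be the set of indices $i$ for which $f(x_i)$ is a linear combination of the other $f(x_j)$. The vectors $f(x_i)$ with $i\notin I$ are independent, so $|I|\ge D+1$.

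We claim that $G_i$ is continuous for $i\in I$. For any $j\in[m]$, the values of $\langle x_j,\cdot\rangle$ on $\cY'$ form an open set. For $t$ in that set, let
\[
G_j^-(t):=\sup\{G_j(y):\langle x_j,y\rangle<t\},\qquad G_j^+(t):=\inf\{G_j(y):\langle x_j,y\rangle>t\}.
\]
By \eqref{eq:sphere}, $G_j$ is continuous at a point of the level set $\{\langle x_j,\cdot\rangle=t\}$ if and only if $G_j^-(t)=G_j^+(t)$. This fails for only countably many $t$, since the intervals $(G_j^-(t),G_j^+(t))$ are disjoint. Now let $i\in I$. A level set of $\langle x_i,\cdot\rangle$ in $\cY'$ is an open piece of a $(p-2)$-sphere, and each level set of any other individual meets it in a relatively null set. So it contains a point where all the $G_j$ with $j\ne i$ are continuous. Their linear combination $G_i$ is continuous at that point, and hence at every point of the level set. This proves the claim.

Let $W:=\spn\{f(x_i):i\in I\}$. By the claim, the orthogonal projection $g_W$ of $g$ onto $W$ is continuous on $\cY'$. If $W=\bbR^p$, set $\hat g:=g$. Otherwise, set $\hat g:=g_W+(1-\|g_W\|^2)^{1/2}\xi$ for a fixed unit vector $\xi\perp W$. In both cases, $\hat g$ is a continuous map into the sphere that preserves the rankings of the individuals in $I$. By Theorem~\ref{thm:main}(b), it is a local homothety on each component of $\cY'$. The ratio is $1$, because both spaces have curvature $1$. So on that component $\hat g$ is the restriction of an orthogonal transformation $A$.

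We now use external unfolding \cite[Theorem 2.3]{coda}: if a unit vector $x'$ reverses none of the strict preferences of a unit vector $x$ on an open set, then $x'=x$. (Otherwise, at a point $y\notin\spn\{x,x'\}$, some tangent direction increases $\langle x,\cdot\rangle$ and decreases $\langle x',\cdot\rangle$.) It gives $f(x_i)=Ax_i$ for $i\in I$. These $x_i$ span $\bbR^p$, so $W=\bbR^p$ and $A$ is the same for all components. Thus $g=A$ on $\cY'$, and external unfolding then gives $f=A$ on $\cX$. To reach the finitely many points of $\cY\setminus\cY'$, repeat the argument with individuals chosen outside $\{\pm x_1,\dots,\pm x_m\}$.
\end{proof}

\begin{remark}
For $p\ge4$, the second inequality in \eqref{eq:sphere} cannot be made weak, even if $f$ and $g$ are assumed injective. Arbitrary injections of $\cX$ and $\cY$ into two mutually orthogonal great circles satisfy the weak condition.
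\end{remark}

\end{document}
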